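# Learning the Metric on a Sequence of Quadratic Functions: Complexity up to a Logarithm and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $m$ strictly convex quadratic functions of $n$ variables, presented one after another. We assume that one unknown linear change of variables gives every function a condition number of at most $\kappa$. Each function must be minimized to relative accuracy $\varepsilon=e^{-\ell}$, in exact arithmetic. If the bound $\kappa$ is known and exceeds an absolute constant, and $\varepsilon\le1/\kappa$, then the optimal number of gradient evaluations is
$$n+\min\Big\{mn,\ m(n\kappa\ell^2)^{1/3},\ \sqrt{\kappa m\ell(n+m\ell)}\Big\}$$
up to a factor $O(\ln\kappa)$. The upper bound comes from a deterministic matrix updating equation built on conjugate learning vectors. The lower bound holds even for randomized methods with access to all the functions at once. A second method handles unequal condition numbers bounded by a known $\kappa$. It attains the Chebyshev bound of the best fixed metric in hindsight, with $\varepsilon$ replaced by $\varepsilon/\kappa^6$, up to a factor arbitrarily close to one and an additive term independent of $m$.

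**Keywords:** quasi-Newton method; metric learning; conjugate gradients; sequences of linear systems; oracle complexity

**MSC:** 90C53; 65F08; 68Q25

## 1. Introduction

Newton's method, implicit time stepping and parametric modeling all lead to long sequences of quadratic minimization problems. The cost of each problem depends on the metric in which it is solved. It is therefore natural to try to learn a good metric from the gradients already computed.

Krutikov, Tovbis, Stanimirović, Kazakovtsev and Karabašević [1] interpret the matrix updates of quasi-Newton methods (QNMs) as learning algorithms. Their analysis on quadratic functions points to two sources of efficiency: conjugacy of the learning vectors and the choice of the initial matrix. They end by proposing the study of minimization under an adverse linear background. We take this to mean ill-conditioning that an unknown linear change of variables would remove.

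For one quadratic function, the best metric is the Hessian, and learning it already solves the problem. With several functions, no metric need fit them all, and the method has to find a compromise. Suppose that some metric gives each of $m$ functions a condition number of at most $\kappa$. If this metric were known, $O(\sqrt\kappa\,\ell)$ gradients per function would give accuracy $e^{-\ell}$. Learning the first Hessian exactly and reusing it guarantees only $O(\kappa\ell)$, because the condition numbers multiply. We ask whether the square root can be recovered, and at what total cost.

Metrics are transferred between problems by quasi-Newton preconditioners [2,3] and by subspace recycling [4]. Regret bounds for learning a scalar solver parameter are given in [5]. We know of no guarantee in this literature that improves on $O(n+m\min\{n,\kappa\ell\})$ under the above assumption.

For one non-quadratic function, the global linear rates of BFGS in [6,7] are not accelerated. Methods that compete with an optimal scaling are developed in [8,9], and an accelerated bound for diagonal scalings is reported in [10]. Lower bounds for randomized methods on one linear system are proved in [11–13]. These results do not determine the cost of a sequence.

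We show that, for $\kappa$ above an absolute constant and $\ell\ge\ln\kappa$, this cost is
$$\Phi=n+\min\Big\{mn,\ m(n\kappa\ell^2)^{1/3},\ \sqrt{\kappa m\ell(n+m\ell)}\Big\}\tag{1}$$
up to a factor $O(\ln\kappa)$. The bound does not depend on the conditioning of the linear background. The square root is recovered on long sequences, but the cost of learning is in general much larger than $n$. The middle term of (1) produces a plateau in the learning curve, and our method reaches it through the conjugacy of its learning vectors.

Several of our tools are known. Trace and determinant measures of a metric go back to [14,15]. Cube roots occur in conjugate gradient bounds for one system under a trace condition [16]. The conditional distribution of a Wishart matrix after adaptive queries is used in [11]. Our last method is a form of geodesic subgradient descent [17]; see [18] for geodesic convexity in optimal preconditioning.

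Section 2 states the problem. Section 3 constructs and analyzes the updating equation, and Section 4 proves the lower bound. Section 5 combines them and describes the threshold. Section 6 treats unequal condition numbers, and Section 7 concludes.

## 2. The Problem of Learning a Metric on a Sequence of Quadratic Functions

Consider the problems
$$f_j(x)=\tfrac12\langle x,A_jx\rangle-\langle b_j,x\rangle\to\min,\qquad x\in R^n,\quad A_j>0,\quad j=1,\dots,m.$$
Matrix inequalities refer to the order on symmetric matrices. For $A,P>0$, let $\operatorname{cond}(P^{-1}A)$ be the ratio of the extreme eigenvalues of $P^{-1}A$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Assumption 1.** *A number $\kappa\ge2$ is given, and there is an unknown matrix $P>0$ such that $\operatorname{cond}(P^{-1}A_j)\le\kappa$ for all $j$.*

The matrix $P$ may be arbitrarily ill-conditioned, and each $A_j$ may have its own scale.

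The vector $b_j$ is supplied with problem $j$. The unit of cost is one product $A_jv$, which is equivalent to one gradient evaluation. Arithmetic is exact. For $0<\varepsilon\le1/2$, a point $x$ *solves* problem $j$ if
$$f_j(x)-f_j^*\le\varepsilon\,(f_j(0)-f_j^*),$$
where $f_j^*=\min f_j$. We write $\ell=\ln(1/\varepsilon)$.

Let $N_{\rm det}$ be the least worst-case cost of a deterministic method that solves each problem before seeing the next. Let $N_{\rm ran}$ be the least budget with which a randomized method solves all $m$ problems with probability at least $2/3$, on every sequence satisfying Assumption 1. The randomized method may query any $A_j$ at any time. Clearly, $N_{\rm ran}\le N_{\rm det}\le mn$.

Fix one function $f$ with Hessian $A$, and a metric $B>0$ with $H=B^{-1}$. With exact one-dimensional descent and initial matrix $H$, the BFGS and DFP methods generate the points of the conjugate gradient process
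$$x^{k+1}=x^k+\beta_ks^k,\qquad \beta_k=\frac{\gamma_k}{\langle s^k,As^k\rangle},\qquad s^{k+1}=-Hg^{k+1}+\frac{\gamma_{k+1}}{\gamma_k}s^k.\tag{2}$$
Here $x^0=0$, $g^k=\nabla f(x^k)$, $\gamma_k=\langle g^k,Hg^k\rangle$ and $s^0=-Hg^0$. Each step costs one product. Put
$$\Delta x^k=x^{k+1}-x^k,\qquad y^k=g^{k+1}-g^k,\qquad E_k=f(x^k)-f^*.$$
The following facts are classical [19].

**Property 1.** *Process (2) terminates within $n$ steps. The gradients are $H$-orthogonal, the steps are $A$-conjugate, and $\langle g^k,\Delta x^i\rangle=0$ for $i<k$. The first $k$ steps span the same subspace as $Hg^0,\dots,Hg^{k-1}$. Moreover,*
$$\langle y^k,\Delta x^k\rangle=\beta_k\gamma_k=2(E_k-E_{k+1}),\tag{3}$$
$$E_k\le4\exp\big(-4k/\sqrt{\operatorname{cond}(HA)}\big)E_0.\tag{4}$$

In particular, if $x^*$ is the minimizer and $i\le k$, then
$$\langle g^k,A^{-1}g^i\rangle=\langle g^k,x^i-x^*\rangle=\langle g^k,x^k-x^*\rangle=2E_k.\tag{5}$$

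Both of our methods begin by computing $A_1$ with $n$ products, which solves the first problem exactly. On later problems they use the stopping test
$$\langle g^k,A_1^{-1}g^k\rangle\le\varepsilon\kappa^{-2}\langle g^0,A_1^{-1}g^0\rangle.\tag{6}$$

**Property 2.** *Under Assumption 1, if (6) holds, then $E_k\le\varepsilon E_0$. If it fails, then $E_k>\omega E_0$, where $\omega=\varepsilon\kappa^{-4}$.*

**Proof.** We have $2E_k=\langle g^k,A^{-1}g^k\rangle$ and $\operatorname{cond}(A_1^{-1}A)\le\kappa^2$. Hence $E_k/E_0$ is within a factor $\kappa^2$ of $\langle g^k,A_1^{-1}g^k\rangle/\langle g^0,A_1^{-1}g^0\rangle$. □

## 3. A Matrix Updating Equation with Conjugate Learning Vectors and Its Analysis

Fix a positive integer $T$ and a learning rate $\eta\in(0,1]$, and let
$$L=\lceil\log_2(2\kappa^4/\varepsilon)\rceil.$$
A *trial* consists of at most $T$ steps of (2), stopped as soon as (6) holds. It *fails* if (6) is never satisfied.

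After a failed trial, define the computable numbers
$$\varphi_k=f(x^k)-f(x^T)+\omega\,(f(x^0)-f(x^T)),\qquad 0\le k\le T.$$
They decrease strictly, and $\varphi_T\ge2^{-L}\varphi_0>0$. Property 2 gives $\varphi_k\le E_k$. The indices $0,\dots,T-1$ split into the intervals
$$I_a=\{k<T:\ 2^{-a}\varphi_0<\varphi_k\le2^{1-a}\varphi_0\},\qquad a=1,\dots,L.$$
Empty intervals are omitted below. Set
$$p^a=\sum_{k\in I_a}\frac{g^k}{\gamma_k},\qquad X=\sum_a\frac{p^a(p^a)^{\top}}{\langle p^a,Hp^a\rangle},\qquad Y=\sum_{k<T}\frac{y^k(y^k)^{\top}}{\langle y^k,\Delta x^k\rangle}.$$
Let $\bar\beta$ be a median of $\beta_0,\dots,\beta_{T-1}$. Thus at least $T/2$ of these numbers are at least $\bar\beta$, and at least $T/2$ are at most $\bar\beta$. The updating equation is
$$B^+=B-\tfrac12X+\eta\bar\beta\,Y.\tag{7}$$
The matrix $Y$ is the sum of the positive terms of the BFGS updates. The matrix $X$ has the form of the negative terms, with gradients replaced by their weighted averages.

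**Method 1.** Compute $A_1$ and set $B=A_1$. For each $j\ge2$, run trials on $f_j$ until one succeeds, applying (7) after every failure. Carry $B$ over to the next problem.

By updating $H$ through rank-one formulas, the method uses $O(n^2)$ memory and, on average, $O(n^2)$ arithmetic operations per product.

**Lemma 1.** *After a failed trial, $Y\le A$ and $\operatorname{tr}(A^{-1}Y)=T$. The numbers $\mu_a=\langle p^a,A^{-1}p^a\rangle/\langle p^a,Hp^a\rangle$ satisfy*
$$\operatorname{tr}(A^{-1}X)=\sum_a\mu_a\ge\frac{\bar\beta T^2}{8L},\qquad \max_a\mu_a\ge\frac{\bar\beta T^2}{8L^2}.\tag{8}$$

**Proof of Lemma 1.** Since $y^k=A\Delta x^k$ and the steps are conjugate, $A^{-1/2}YA^{-1/2}$ is an orthogonal projector of rank $T$. This proves the statements about $Y$.

Put $w_a=\sum_{k\in I_a}1/\gamma_k$. Orthogonality of the gradients gives $\langle p^a,Hp^a\rangle=w_a$. By (5) and $E_k\ge\varphi_k$,
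$$\langle p^a,A^{-1}p^a\rangle=\sum_{i,k\in I_a}\frac{2E_{\max(i,k)}}{\gamma_i\gamma_k}\ge2^{1-a}\varphi_0\,w_a^2.$$
By (3), $\frac12\sum_{k\in I_a}\beta_k\gamma_k=\sum_{k\in I_a}(\varphi_k-\varphi_{k+1})\le2^{1-a}\varphi_0$. The Cauchy–Schwarz inequality now gives
$$\mu_a\ge\frac12\Big(\sum_{k\in I_a}\beta_k\gamma_k\Big)\Big(\sum_{k\in I_a}\frac1{\gamma_k}\Big)\ge\frac12\Big(\sum_{k\in I_a}\sqrt{\beta_k}\Big)^2.$$
There are at most $L$ intervals, so
$$\sum_a\mu_a\ge\frac1{2L}\Big(\sum_{k<T}\sqrt{\beta_k}\Big)^2\ge\frac{\bar\beta T^2}{8L}.$$
The bound on the maximum follows. □

**Lemma 2.** *The matrix (7) is positive definite, and $\det B^+\ge2^{\eta T/2-L}\det B$.*

**Proof of Lemma 2.** The vectors $p^a$ are $H$-orthogonal. Hence $H^{1/2}XH^{1/2}$ is an orthogonal projector of rank at most $L$. The matrix $B'=B-X/2$ therefore satisfies $B/2\le B'\le B$ and $\det B'\ge2^{-L}\det B$.

Let $F$ have the columns $y^k/\sqrt{\beta_k\gamma_k}$, so that $Y=FF^\top$. Since $(B')^{-1}\ge H$,
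$$\det B^+/\det B'\ge\det(I+\eta\bar\beta F^\top HF).$$
The vector $g^k$ is $H$-orthogonal to $g^{k+1}$ and to every $y^i$ with $i>k$. Thus the squared $H$-distance of column $k$ from the span of the later columns is at least $1/\beta_k$. Consequently, the principal minor of $F^\top HF$ on any index set $J$ is at least $\prod_{k\in J}\beta_k^{-1}$. Expansion in principal minors gives
$$\det(I+\eta\bar\beta F^\top HF)\ge\prod_{k<T}\Big(1+\frac{\eta\bar\beta}{\beta_k}\Big)\ge(1+\eta)^{T/2}\ge2^{\eta T/2}.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold and let $T\ge8\sqrt\kappa\,L$. In each of the following cases, Method 1 solves all the problems with at most $n+mT+R$ products, for every $m$.*

1. *If $\eta=\min\{1,T/(16\kappa L)\}$, one can take $R=4n\log_2\kappa\cdot\max\{1,16\kappa L/T\}$.*
2. *If $\eta=1$ and also $T\ge5(n\kappa L^2)^{1/3}$, one can take $R=8n\log_2\kappa$.*

**Proof of Theorem 1.** Successful trials cost at most $mT$ in total, so it suffices to bound the cost of the failed ones. For $Z=P^{-1/2}BP^{-1/2}$, introduce the quality functionals
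$$\Psi_1=n\log_2\frac{\operatorname{tr}Z}{n}-\log_2\det Z,\qquad \Psi_\infty=n\log_2\lambda_{\max}(Z)-\log_2\det Z.$$
We always have $0\le\Psi_1\le\Psi_\infty$, and initially $\Psi_\infty\le n\log_2\kappa$. Neither functional changes when $P$ is multiplied by a positive number. In analyzing one failed trial, we may therefore assume
$$P/\kappa\le A\le P.$$
In both cases $\eta T\ge4L$. By Lemma 2, the update increases $\log_2\det Z$ by at least $\eta T/4$.

In case 1, Lemma 1 and the inequalities $A^{-1}/\kappa\le P^{-1}\le A^{-1}$ give
$$\operatorname{tr}Z^+-\operatorname{tr}Z\le\eta\bar\beta T-\frac{\bar\beta T^2}{16\kappa L}\le0.$$
Each failed trial thus costs $T$ products and lowers $\Psi_1$ by at least $\eta T/4$. Their total cost is at most $4n\log_2\kappa/\eta$.

In case 2, the inequality $Y\le A$ gives $B^+\le B+\bar\beta P$. On the other hand, by (8),
$$\lambda_{\max}(Z)=\max_{g\ne0}\frac{\langle g,P^{-1}g\rangle}{\langle g,Hg\rangle}\ge\frac{\max_a\mu_a}{\kappa}\ge\frac{\bar\beta T^2}{8\kappa L^2}.$$
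It follows that
$$n\log_2\frac{\lambda_{\max}(Z^+)}{\lambda_{\max}(Z)}\le\frac{8n\kappa L^2}{T^2\ln2}\le\frac T8.$$
Each failed trial lowers $\Psi_\infty$ by at least $T/8$, so their total cost is at most $8n\log_2\kappa$. □

Case 2 shows the role of conjugacy. For $T$ arbitrary learning vectors, one has only $Y\le TA$. Conjugacy removes the factor $T$, which turns the requirement $T^2\ge Cn\kappa L^2$ into $T^3\ge Cn\kappa L^2$.

## 4. A Lower Bound for Randomized Methods

We construct problems that are statistically independent and yet admit a common metric. By independence, work on one of them does not help with another.

Let $q=\lceil\ell\rceil+1$. Since $\ell\ge\ln2$, we have $\ell\le q\le5\ell$ and $q+1\le6\ell$. Let $G$ be a $(d+q)\times d$ matrix with independent standard normal entries, and put
$$W=G^\top G/(d+q).\tag{9}$$

**Lemma 3.** *Let $d\ge8$ and let $1\le t\le d/2$ be an integer. A randomized method making fewer than $t$ products solves the problem with Hessian $W$ and a fixed $b\ne0$ with probability at most $24t/d$.*

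**Proof of Lemma 3.** Fix the random choices of the method and drop the normalizing factor in (9). Count the output as one more query. After orthogonalization and padding, we may assume that there are exactly $t$ orthonormal queries, each determined by the earlier answers. Let $D_i$ be the minimum of $f-f^*$ on the span of the first $i$ queries. Success implies $\ln(D_0/D_t)\ge\ell$.

Complete the first $i$ queries to an orthonormal basis. In the corresponding block notation, put
$$S=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad z=b_{(2)}-W_{21}W_{11}^{-1}b_{(1)}.$$
The vector $z$ is determined by the answers. The next query is a vector $v$ in the second block, and its answer is equivalent to $Sv$. Eliminating the first block of variables gives
$$2D_i=\langle z,S^{-1}z\rangle,\qquad 2D_{i+1}=2D_i-\frac{\langle z,v\rangle^2}{\langle v,Sv\rangle}.\tag{10}$$

Conditionally on the answers, $S$ is distributed as $\Gamma^\top\Gamma$, where $\Gamma$ is a standard normal $(k+q)\times k$ matrix and $k=d-i$. As in [11], this follows by induction. Rotate $v$ to the first coordinate and write $\Gamma=[\xi,\Gamma']$. The answer reveals only $\|\xi\|^2$ and $\Gamma'^\top\xi$. The next Schur complement is
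$$\Gamma'^\top(I-\xi\xi^\top/\|\xi\|^2)\Gamma'.$$
Given $\xi$ and $\Gamma'^\top\xi$, it has the asserted distribution with $k-1$ in place of $k$.

We now estimate the progress in (10). There is none if $\langle z,v\rangle=0$. Otherwise, choose coordinates in which $z$ is parallel to the first axis, and rescale $v$ to the form $(1,v')$. In these coordinates, again write $\Gamma=[\xi,\Gamma']$. Split $\xi=\xi_\parallel+\xi_\perp$ along and orthogonally to the range of $\Gamma'$. Then
$$(S^{-1})_{11}=\|\xi_\perp\|^{-2},\qquad \langle v,Sv\rangle=\|\xi_\perp\|^2+\|\xi_\parallel+\Gamma'v'\|^2,$$
and therefore
$$\frac{D_i}{D_{i+1}}=1+\frac{\|\xi_\perp\|^2}{\|\xi_\parallel+\Gamma'v'\|^2}.$$
Given $\Gamma'$, the numerator has distribution $\chi^2_{q+1}$. The denominator is an independent noncentral $\chi^2_{k-1}$ variable, which is stochastically at least as large as a central one. Hence
$$\mathbb E\ln\frac{D_i}{D_{i+1}}\le\frac{q+1}{k-3}\le\frac{24\ell}{d}.$$
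Summing over $i<t$ and applying Markov's inequality proves the lemma. □

For $d,q\ge2$, the Gaussian matrix and its pseudoinverse satisfy [20, Propositions 10.1 and 10.2]
$$\mathbb E\|G\|\le2\sqrt{d+q},\qquad \mathbb E\|G^\dagger\|\le\frac{e\sqrt{d+q}}q,\qquad \mathbb E\|G^\dagger\|_F^2=\frac d{q-1}.$$
Put $\sigma=(1+d/q)^2$. By Markov's inequality, there is an absolute constant $C_0\ge1$ such that, with probability at least $1/2$,
$$\|W\|\le C_0,\qquad\|W^{-1}\|\le C_0\sigma,\qquad\operatorname{tr}W^{-1}\le C_0q\sigma.\tag{11}$$

Let $2\le d\le n$. Draw $W_1,\dots,W_m$ from (9) conditioned on (11), and draw uniformly distributed $n\times d$ matrices $V_1,\dots,V_m$ with orthonormal columns. All these matrices are independent. With $e_1$ the first coordinate vector of $R^d$, define
$$A_j=V_jW_jV_j^\top+\sigma^{-1/2}(I-V_jV_j^\top),\qquad b_j=V_je_1.\tag{12}$$

**Lemma 4.** *Every matrix (12) satisfies $\operatorname{cond}(A_j)\le C_0^2\sigma$. With probability at least $1/2$, there is also a matrix $P>0$ such that*
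$$\max_j\operatorname{cond}(P^{-1}A_j)\le C_1\Big(\sqrt\sigma+\frac{\sigma(mq+d)}n\Big),\tag{13}$$
*where $C_1$ is an absolute constant.*

**Proof of Lemma 4.** The first statement follows from (11). For the second, set
$$S_j=V_jW_j^{-1}V_j^\top,\qquad S=\sum_jS_j,\qquad P^{-1}=\sqrt\sigma\,I+S.$$
Since $P^{-1}\ge A_j^{-1}$, we have $\lambda_{\min}(P^{-1}A_j)\ge1$. Treating the two terms of $A_j$ separately gives
$$\begin{aligned}\lambda_{\max}(P^{-1}A_j)&\le\|W_j^{1/2}V_j^\top P^{-1}V_jW_j^{1/2}\|+\sigma^{-1/2}\|P^{-1}\|\\&\le2+C_0\sqrt\sigma+C_0\|V_j^\top(S-S_j)V_j\|+\sigma^{-1/2}\|S\|.\end{aligned}\tag{14}$$

Condition on all the $W_i$ and fix a unit vector $u$. The variable $\langle u,S_iu\rangle$ is distributed as $\sum_{k\le d}\lambda_k\theta_k^2$, where $\lambda_k$ are the eigenvalues of $W_i^{-1}$ and $\theta$ is uniform on the unit sphere of $R^n$. A standard normal vector is $\theta$ times an independent radius whose mean square is $n$. For $\tau=1/(4C_0\sigma)$, Jensen's inequality therefore gives
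$$\mathbb Ee^{\tau n\langle u,S_iu\rangle}\le\prod_k(1-2\tau\lambda_k)^{-1/2}\le e^{2\tau\sum_k\lambda_k}\le e^{q/2}.$$
By independence, for any index set $J$ and any $s>0$,
$$\Pr\Big\{\sum_{i\in J}\langle u,S_iu\rangle>\frac{4C_0\sigma}n\Big(\frac{mq}2+s\Big)\Big\}\le e^{-s}.\tag{15}$$

The unit sphere of a $k$-dimensional space has a $1/4$-net of at most $9^k$ points. The norm of a positive semidefinite form is at most twice its maximum on this net [21, Chapter 4].

For each $j$, condition on $V_j$, which is independent of $S-S_j$. Apply (15) on a net in its range, with $s=d\ln9+\ln(4m)$. Also apply (15) to $S$ on a net in $R^n$, with $s=n\ln9+\ln4$. With probability at least $1/2$, we obtain simultaneously
$$\max_j\|V_j^\top(S-S_j)V_j\|\le\frac{C\sigma(mq+d)}n,\qquad\|S\|\le C\sigma\Big(1+\frac{mq}n\Big).$$
Substitution into (14) proves (13). □

**Theorem 2.** *There are absolute constants $c_0>0$ and $\kappa_0\ge2$ such that $N_{\rm ran}\ge c_0\Phi$ for all $n,m\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$, where $\Phi$ is defined in (1).*

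**Proof of Theorem 2.** We begin with a counting argument. Suppose that a random sequence satisfies Assumption 1 with probability at least $1/2$. Suppose also that, for any method and each $j$, the probability of solving problem $j$ with fewer than $t$ products with $A_j$ is at most $1/20$. Then
$$N_{\rm ran}\ge mt/2.\tag{16}$$
Indeed, with a smaller budget, success requires solving at least $m/2$ problems with fewer than $t$ products each. By Markov's inequality, this has probability at most $1/10$. A correct method must succeed with probability at least $\frac12\cdot\frac23$.

First take $A_j=a_jI$ and a fixed $b_j\ne0$, with the $a_j$ independent and uniform on $\{6,6^2,\dots,6^{20}\}$. A solution satisfies $\|a_jx-b_j\|\le\|b_j\|/\sqrt2$, so one point $x$ serves at most one value of $a_j$. Thus (16) applies with $t=1$, and $N_{\rm ran}\ge m/2$.

Next take $m$ copies of one problem with Hessian (9) and $d=n$. For $n\ge48$, Lemma 3 gives $N_{\rm ran}\ge\lfloor n/48\rfloor$. Together with the preceding bound, this proves
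$$N_{\rm ran}\ge cn.\tag{17}$$

Now take the sequence (12). Fix all the $V_i$ and all the $W_i$ with $i\ne j$. A product with $A_j$ can be simulated by one product with $W_j$. If $x$ solves problem $j$, then $V_j^\top x$ solves the problem with data $(W_j,e_1)$. Conditioning on (11) at most doubles the probability in Lemma 3. For $d\ge960$, we may therefore use $t=\lfloor d/960\rfloor$ in (16). Since also $N_{\rm ran}\ge m/2$, we obtain
$$N_{\rm ran}\ge cm(d+1)\tag{18}$$
whenever $d<960$, or one of the two bounds of Lemma 4 is at most $\kappa$.

Fix a sufficiently small absolute constant $a\in(0,1)$, and then a sufficiently large $\kappa_0$. For $d=\lfloor\min\{n,a\sqrt\kappa\,\ell\}\rfloor$, we have $C_0^2\sigma\le2C_0^2(1+a^2\kappa)\le\kappa$. Hence
$$N_{\rm ran}\ge cm\min\{n,\sqrt\kappa\,\ell\}.\tag{19}$$

We also claim that
$$N_{\rm ran}\ge cmh,\qquad h=\min\big\{n,\ \kappa\ell,\ (n\kappa\ell^2)^{1/3},\ (n\kappa\ell/m)^{1/2}\big\}.\tag{20}$$
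If $h\le\sqrt\kappa\,\ell$, this follows from (19). Otherwise take $d=\lfloor ah\rfloor$. For $a\sqrt{\kappa_0}\ge5$, we have $d\ge q$, so $\sigma\le4d^2/q^2$. Since $q\ge\ell$,
$$\sqrt\sigma\le2a\kappa,\qquad\frac{\sigma mq}n\le4a^2\kappa,\qquad\frac{\sigma d}n\le4a^3\kappa.$$
The bound (13) is then at most $10C_1a\kappa\le\kappa$, and (18) proves (20).

Three cases complete the proof. If $m\ell\ge n$, then (17) and (19) give the theorem. If $m\ell<n\le m\kappa\ell$, then the term $\kappa\ell$ can be removed from $h$, and (17) and (20) give it. If $m\kappa\ell<n$, then $\Phi\le(1+\sqrt2)n$, and (17) suffices. □

## 5. Complexity of Metric Learning and the Cube-Root Threshold

We can now state the main result.

**Theorem 3.** *Under Assumption 1, for all $n,m\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$,*
$$c_0\Phi\le N_{\rm ran}\le N_{\rm det}\le C\Big[n\ln\kappa+\min\Big\{mn,\ m(n\kappa\ell^2)^{1/3},\ \sqrt{\kappa m\ell(n\ln\kappa+m\ell)}\Big\}\Big].$$
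*In particular, both complexities equal $\Phi$ up to a factor $O(\ln\kappa)$.*

**Proof of Theorem 3.** The lower bound is Theorem 2. For the upper bound, note that $\ell\le L\le C\ell$. Computing every Hessian costs $mn$. This gives the first term of the minimum, and also the second when $\sqrt\kappa L\ge n$.

If $\sqrt\kappa L<n$, then $T=\lceil8(n\kappa L^2)^{1/3}\rceil$ satisfies both conditions of case 2 of Theorem 1. This gives the second term. Case 1 with
$$T=\big\lceil8\sqrt\kappa L+(n\kappa L\log_2\kappa/m)^{1/2}\big\rceil$$
gives the third. □

For $1/\kappa<\varepsilon\le1/2$, the same upper bound holds with $\ell$ replaced by $\ln(\kappa/\varepsilon)$.

Table 1 illustrates the resulting learning curve. For these parameters, reusing the first Hessian guarantees nothing better than order $n$ products per problem.

**Table 1.** Optimal average cost for $\kappa=n$ and $\varepsilon=1/n$, with logarithmic factors omitted.

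| Number of problems | Products per problem |
|---|---|
| $m\le n^{1/3}$ | $n/m$ |
| $n^{1/3}\le m\le n^{2/3}$ | $n^{2/3}$ |
| $n^{2/3}\le m\le n$ | $n/\sqrt m$ |
| $m\ge n$ | $\sqrt n$ |

The plateau corresponds to a threshold in the one-time cost of learning. We say that an integer budget $T\ge1$ is *attained with overhead $R$* if $R+mT$ products suffice for every $m$. Put $T_*=(n\kappa\ell^2)^{1/3}$.

**Corollary 1.** *Under the hypotheses of Theorem 3, the following statements hold. The lower bounds apply to randomized methods.*

1. *If $C\sqrt\kappa\,\ell\le T\le c\min\{n,T_*\}$, an overhead of order $n+n\kappa\ell/T$ is necessary, and $O(\ln\kappa)$ times this overhead is sufficient.*
2. *If $T\ge CT_*$, overhead $O(n\ln\kappa)$ is sufficient. An overhead of order $n$ is necessary whenever $T\le cn$.*

**Proof of Corollary 1.** For sufficiency, use Theorem 1, or compute every Hessian if $T\ge n$. If $T\le c_0n/2$, Theorem 2 with $m=1$ gives $R\ge c_0n/2$.

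Suppose also that $T\le c_0T_*/2$, and put $x=c_0^2n\kappa\ell/(4T^2)$. If $x<1$, then $n\kappa\ell/T\le2n/c_0$, and the preceding bound suffices. Otherwise take $m=\lfloor x\rfloor$. Theorem 2 gives $R+mT\ge2mT$, so $R\ge c_0^2n\kappa\ell/(8T)$. □

Within the range of Theorem 3, these results have three consequences.

1. On long sequences, the average cost is $O(\sqrt\kappa\,\ell)$, as it would be if the metric were known.
2. A constant-factor change of the budget can change the overhead by a power of the dimension. In the setting of Table 1, and up to logarithms, the overhead falls from $n^{4/3}$ to $n$ when $T$ crosses the order $n^{2/3}$.
3. Randomization and access to future problems save at most a factor $O(\ln\kappa)$.

## 6. Learning the Metric for Functions with Unequal Condition Numbers

The common bound $\kappa$ may greatly exceed most of the numbers $\kappa_j=\operatorname{cond}(P^{-1}A_j)$. If $P$ were known, (4) would bound the total cost by
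$$m+\tfrac14\ln(4/\varepsilon)\sum_j\sqrt{\kappa_j}.$$
We now approach this bound without knowing $P$. The number $\kappa$ will enter only through logarithms. Fix $\delta\in(0,1]$ and put
$$\zeta=2+\ln\kappa,\qquad\Lambda=\tfrac14\ln(4\kappa^6/\varepsilon).$$

**Method 2.** Compute $A_1$, pass to coordinates in which $A_1=I$, and set $B=I$. For each $j\ge2$, perform the following steps with $A=A_j$.

1. Run (2) until (6) first holds. Let $T_j\le n$ be the number of steps. If $T_j\le1$, go to the next problem.
2. On the span of the steps, find $A$-conjugate vectors $u$ and $v$ that respectively minimize and maximize $\langle x,Ax\rangle/\langle x,Bx\rangle$. Put $y=Av$. This requires no new products.
3. With $\tau_j=\delta(T_j-1)/(n\zeta)$, form
$$\widetilde B=B+(e^{\tau_j}-1)\frac{yy^\top}{\langle y,Hy\rangle}+(e^{-\tau_j}-1)\frac{Buu^\top B}{\langle u,Bu\rangle}.$$
4. Obtain the next $B$ by moving each eigenvalue of $\widetilde B$ to the nearest point of $[1,\kappa]$.

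Step 4 takes $O(n^3)$ arithmetic operations per problem.

**Theorem 4.** *Under Assumption 1, Method 2 solves all the problems. For every $P>0$ with $\max_j\kappa_j\le\kappa$, the number of products is at most*
$$m+(1+\delta)\Lambda\sum_{j=1}^m\sqrt{\kappa_j}+n+\frac{n^2\zeta\ln^2\kappa}{4\delta}.$$

**Proof of Theorem 4.** Correctness follows from Property 2. Consider a problem with $T_j\ge2$, and let $r$ be the ratio of the maximum to the minimum in step 2. Since $\operatorname{cond}(B)\le\kappa$ and $\operatorname{cond}(A)\le\kappa^2$, we have $r\le\kappa^3$.

In coordinates where $B=I$, the span of the steps contains $g^0,\dots,g^{T_j-1}$. These are therefore also the gradients of process (2) for the restriction of $f_j$ to that span. The restriction has condition number $r$. Test (6) failed at step $T_j-1$, so (4) gives
$$\varepsilon\kappa^{-3}<\frac{\gamma_{T_j-1}}{\gamma_0}\le4r\,e^{-4(T_j-1)/\sqrt r}.$$
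Thus
$$w_j:=(T_j-1)/\Lambda\le\sqrt r.\tag{21}$$

Return to the coordinates with $A_1=I$, and scale $P$ so that it belongs to $\mathcal K=\{B:I\le B\le\kappa I\}$. We use the quality functional
$$Q(B)=\tfrac12\operatorname{dist}(B,P)^2,\qquad\operatorname{dist}(B,P)=\|\ln(P^{-1/2}BP^{-1/2})\|_F.$$
Initially, $Q\le\frac12n\ln^2\kappa$.

Under this distance, the positive definite matrices form a complete space of nonpositive curvature. Its geodesics are the weighted geometric means, which are monotone in both arguments. Also, $\operatorname{dist}(B,B')\ge\|\ln B-\ln B'\|_F$, with equality for commuting matrices [22, Chapters 4 and 6]. It follows that $\mathcal K$ is closed and geodesically convex, and that step 4 is the nearest-point projection onto $\mathcal K$. Such a projection is nonexpansive [23, Proposition II.2.4], so step 4 does not increase $Q$.

It remains to analyze step 3. Let $\hat y$ and $\hat u$ be the unit vectors along $B^{-1/2}y$ and $B^{1/2}u$. They are orthogonal because $\langle y,u\rangle=0$. Put
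$$V=\hat y\hat y^\top-\hat u\hat u^\top,\qquad Z(t)=e^{tV/2}B^{1/2}P^{-1}B^{1/2}e^{tV/2},\qquad\psi(t)=\tfrac12\|\ln Z(t)\|_F^2.$$
Then $\psi(0)=Q(B)$ and $\psi(\tau_j)=Q(\widetilde B)$. Since $Z'=(VZ+ZV)/2$, we have $\psi'=\operatorname{tr}(V\ln Z)$. Jensen's inequality gives
$$\psi'(0)\le\ln\Big(\frac{\langle y,P^{-1}y\rangle}{\langle y,Hy\rangle}\frac{\langle u,Pu\rangle}{\langle u,Bu\rangle}\Big)\le\ln\Big(\kappa_j\frac{\langle y,A^{-1}y\rangle}{\langle y,Hy\rangle}\frac{\langle u,Au\rangle}{\langle u,Bu\rangle}\Big)\le\ln\frac{\kappa_j}r.$$
The last step uses $\langle y,A^{-1}y\rangle=\langle v,Av\rangle$ and $\langle y,Hy\rangle\ge\langle v,Av\rangle^2/\langle v,Bv\rangle$.

Let $z_i$ be the eigenvalues of $Z(t)$, and put $x_{ik}=\frac12\ln(z_i/z_k)$. Differentiating the matrix logarithm in an eigenbasis of $Z(t)$ gives
$$\psi''(t)=\sum_{i,k}V_{ik}^2\,x_{ik}\coth x_{ik},$$
where $x\coth x$ is taken to be $1$ at $x=0$. For $0\le t\le1$, we have $\operatorname{cond}Z(t)\le e^2\kappa^2$. Since $x\coth x\le1+|x|$ and $\|V\|_F^2=2$, it follows that $\psi''\le2\zeta$. Using (21) and $\zeta\tau_j\le\delta$, we obtain
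$$Q(\widetilde B)\le Q(B)-\tau_j\big(\ln(w_j^2/\kappa_j)-\delta\big).$$
Summation over the problems with $T_j\ge2$ yields
$$\sum_j(T_j-1)\big(\ln(w_j^2/\kappa_j)-\delta\big)\le\frac{n^2\zeta\ln^2\kappa}{2\delta}.\tag{22}$$

Finally, $x(1+\delta/2-\ln x)\le e^{\delta/2}\le1+\delta$ for every $x>0$. Taking $x=w_j/\sqrt{\kappa_j}$ gives
$$T_j-1\le(1+\delta)\Lambda\sqrt{\kappa_j}+\tfrac12(T_j-1)\big(\ln(w_j^2/\kappa_j)-\delta\big).$$
Sum these inequalities and use (22). The products not yet counted are at most one per problem and the $n$ spent on $A_1$. □

## 7. Conclusions

For sequences of quadratic functions with a common unknown linear background, we have determined the cost of minimization up to a factor $O(\ln\kappa)$, provided that $\kappa\ge\kappa_0$ is known and $\varepsilon\le1/\kappa$. One updating equation, used with two learning rates, gives both nontrivial terms of the bound. The cube-root term comes from the conjugacy of the learning vectors, the property emphasized in [1], and the lower bound shows that its exponents cannot be improved. For unequal condition numbers, a rank-two update followed by a projection competes with the Chebyshev bound of the best fixed metric.

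The results concern exact arithmetic and methods that store a dense matrix, and we have not tested them numerically. The exact dependence on $\ln\kappa$ remains open, as does the complexity of the problem with limited memory.
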